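# A short proof of the exponential decay of scattering coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The scattering transform alternates wavelet convolutions and complex moduli. Waldspurger proved that, for real one-dimensional signals, the energy of its coefficients of order at least $n\ge 2$ is bounded by the energy of the signal seen through a high-pass filter whose cutoff is exponential in $n$. Her theorem assumes that the filters form a frame with upper bound at most 1, and that the wavelet satisfies $|\hat\psi(\omega)|=O(|\omega|^{1+\epsilon})$ at the origin. We give a short, self-contained proof, based on a single estimate for one layer. Under the same frame condition, it only needs $|\hat\psi(\omega)|=O(|\omega|^{3/4+\epsilon})$, so it also covers the Haar wavelet.

## I. Introduction

Mallat's scattering transform [1] is a convolutional network whose filters are fixed wavelets and whose non-linearity is the modulus. Only a few of its layers are computed in practice, so it matters how much of the energy of a signal reaches the deep ones.

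Mallat showed that this energy tends to zero under an admissibility condition on the wavelet. Waldspurger then proved, for real signals on the line, that it is controlled by the frequencies of the signal beyond a cutoff $c^na_0$, where $n$ is the depth and $c>1$. Her first proof [2] requires a weakly analytic wavelet. Her second [3, Theorem III.2] requires only a frame condition and slightly more than one vanishing moment. It is this second theorem that we reprove.

Other results concern different filters or give different conclusions. Czaja and Li [4] treat time-frequency frames. Wiatowski, Grohs and Bölcskei [5], and Führ and Getter [6], obtain explicit rates under analyticity assumptions. Getter [7] proves that the propagated energy tends to zero for every Parseval bank of integrable filters whose low-pass multiplier is nonzero at the origin. His rate for Sobolev signals is polynomial, and he shows that exponential decay can fail in that generality.

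The proof in [3] shifts the cutoff function in frequency, then extracts a gain from its second differences through a case analysis. A separate argument starts the induction at depth 2, and nine lemmas are used in all. We use no frequency shift. Instead, we subtract a difference of two Gaussians from the kernel of the cutoff, in the time domain. The gain is then explicit, and two short lemmas give one inequality that yields both the induction step and the final bound. The hypothesis on the wavelet is weakened at no extra cost.

Several ingredients are borrowed. The induction on a weighted Fourier energy comes from [2], [3], and the square-root singularity of the weight from [3]. Compactly supported cutoffs with a nonnegative kernel are used in [4], [5]. Our inequality (13) is a quadratic-form version of [1, Lemma 2.7]. It is also the classical reason why the modulus does not increase Sobolev seminorms of order between 0 and 1 (see [8]), and a related positivity argument is central to [7]. To our knowledge, the subtraction of the Gaussians and the resulting one-layer estimate are new.

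Section II fixes the notation, Section III states the theorem, and Section IV proves it. The two lemmas are proved in the appendices.

## II. Definition of the scattering transform

We keep the setting of [3], with $\hat g(\omega)=\int_{\mathbb R} g(t)e^{-2\pi i\omega t}dt$. The wavelet $\psi\in L^1\cap L^2(\mathbb R)$ has zero integral, and its dilates are
$$\psi_j(t)=2^{-j}\psi(2^{-j}t),\qquad \hat\psi_j(\omega)=\hat\psi(2^j\omega),\qquad j\in\mathbb Z.$$
The low-pass filter $\phi_0\in L^1\cap L^2(\mathbb R)$ is nonnegative, with $\hat\phi_0(0)=1$.

A path is a finite sequence $p=(j_1,\dots,j_n)$ of integers $j_k\le 0$, and $|p|=n$ is its length. For $f\in L^2(\mathbb R)$, let
$$U[\varnothing]f=f,\qquad U[(j_1,\dots,j_n)]f=\big|U[(j_1,\dots,j_{n-1})]f\star\psi_{j_n}\big|.$$
The scattering coefficient of $f$ along $p$ is $S_0[p]f=U[p]f\star\phi_0$.

## III. Main statement

For $a>0$, the cutoff of [3] is the function $\chi_a\in L^2(\mathbb R)$ given by
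$$\hat\chi_a(\omega)=\big(1+\sqrt{|\omega|/a}\big)^{-4}.$$

**Theorem III.1.** *Suppose that, for some $c_0>0$ and all $\omega\in\mathbb R$,*
$$c_0\le|\hat\phi_0(\omega)|^2+\frac12\sum_{j\le0}\big(|\hat\psi_j(\omega)|^2+|\hat\psi_j(-\omega)|^2\big)\le1, \tag{1}$$
*and that, for some $\epsilon>0$,*
$$|\hat\psi(\omega)|=O(|\omega|^{3/4+\epsilon})\quad\text{as }\omega\to0. \tag{2}$$
*Then there are $a_0>0$ and $c>1$ such that, for all $f\in L^2(\mathbb R,\mathbb R)$ and $n\ge2$,*
$$\begin{aligned}\sum_{|p|\ge n}\|S_0[p]f\|_2^2&\le\int_{\mathbb R}|\hat f(\omega)|^2\left(1-\Big(1+\sqrt{\tfrac{|\omega|}{c^na_0}}\Big)^{-2}\right)d\omega\\ &\le\|f\|_2^2-\|f\star\chi_{c^na_0}\|_2^2.\end{aligned} \tag{3}$$

By Plancherel's formula, the last expression is the same integral with exponent $-8$ in place of $-2$. So only the first inequality needs a proof.

The statement contains [3, Theorem III.2], which assumes (2) with exponent $1+\epsilon$. It also applies to the Haar pair $\phi_0=1_{[0,1)}$, $\psi=1_{[0,1/2)}-1_{[1/2,1)}$, for which (1) holds with $c_0=1$ and $|\hat\psi(\omega)|\sim\pi|\omega|/2$.

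Since $1-(1+x)^{-2}\le2x$ for $x\ge0$, exponential decay for band-limited signals follows at once.

**Corollary III.2.** *Assume (1) and (2). If $f\in L^2(\mathbb R,\mathbb R)$ and $\hat f$ vanishes outside $[-M,M]$, then, for $n\ge2$,*
$$\sum_{|p|\ge n}\|S_0[p]f\|_2^2\le2\sqrt{M/a_0}\;c^{-n/2}\,\|f\|_2^2.$$

## IV. Proof of Theorem III.1

*Proof.* **Reductions.** Set
$$W_n(f)=\sum_{|p|=n}\|U[p]f\|_2^2,\qquad F(\omega)=\frac{|\hat\psi(\omega)|^2+|\hat\psi(-\omega)|^2}{2}.$$
When $f$ is real, $|\hat f|$ is even. So, for every bounded even function $v$,
$$\int_{\mathbb R}|\widehat{f\star\psi_j}(\omega)|^2v(\omega)\,d\omega=\int_{\mathbb R}|\hat f(\omega)|^2F(2^j\omega)v(\omega)\,d\omega. \tag{4}$$
Apply this with $v=1$ to each $U[p]f$. The upper bound in (1) gives $\sum_{|p|=k}\|S_0[p]f\|_2^2+W_{k+1}(f)\le W_k(f)$. Summing over $k\ge n$, we get
$$\sum_{|p|\ge n}\|S_0[p]f\|_2^2\le W_n(f). \tag{5}$$

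Next, evaluate (1) at $2^k\omega$ and let $k\to+\infty$. As $\hat\phi_0$ vanishes at infinity,
$$c_0\le\sum_{j\in\mathbb Z}F(2^j\omega)\le1\qquad(\omega\ne0). \tag{6}$$
In particular $F\le1$, and (2) provides $C\ge1$ such that
$$F(y)\le\min\big(1,\,C|y|^{3/2+2\epsilon}\big)\qquad(y\in\mathbb R). \tag{7}$$

**One layer.** We measure the energy of a function above the frequency $a>0$ by
$$E_a(g)=\int_{\mathbb R}|\hat g(\omega)|^2\,w(\omega/a)\,d\omega,\qquad\text{where } w(x)=\min\big(\sqrt{|x|},\,1\big).$$
The effect of the modulus on $E_a$ is expressed with two more even functions:
$$m(x)=\min\big(\sqrt{|x|},\,1/|x|\big),\qquad D_\delta(y)=e^{-\pi y^2}-\delta^{-1}e^{-\pi y^2/\delta^2}.$$

**Lemma IV.1** (Proof in Appendix A). *For each $\delta\in(0,1)$ there is $\gamma>0$ such that, for all $g\in L^2(\mathbb R,\mathbb C)$ and $a,s>0$,*
$$E_a(|g|)\le E_a(g)-\gamma\,m(s/a)\int_{\mathbb R}|\hat g(\omega)|^2D_\delta(\omega/s)\,d\omega.$$

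For small $\delta$, the function $D_\delta$ is negative only near the origin, where $F$ is small. The second lemma says that its positive part prevails once we sum over scales.

**Lemma IV.2** (Proof in Appendix B). *Under (1) and (2), there are $\delta\in(0,1)$ and $\mu>0$ such that, for all $a>0$ and $\omega\neq0$,*
$$\sum_{j\in\mathbb Z}m(2^{-j}/a)\,F(2^j\omega)\,D_\delta(2^j\omega)\ge\mu\,m(\omega/a).$$

Take $\delta,\mu$ from Lemma IV.2, then $\gamma$ from Lemma IV.1, and let $\eta=\min(1,\gamma\mu)$. Apply Lemma IV.1 with $g=f\star\psi_j$ and $s=2^{-j}$, use (4), and sum over $j\in\mathbb Z$. Sums and integrals may be exchanged, by (6) and the boundedness of $w$, $m$ and $D_\delta$. By (6) and Lemma IV.2, we obtain, for all real $f\in L^2$ and all $a>0$,
$$\sum_{j\in\mathbb Z}E_a(|f\star\psi_j|)\le\int_{\mathbb R}|\hat f(\omega)|^2\,(w-\eta m)(\omega/a)\,d\omega. \tag{8}$$

**Two bounds on the new weight.** Let $c=1+\eta$ and $\lambda=8/\eta$. We claim that, for $x\ge0$,
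$$w(x)-\eta m(x)\le w(x/c), \tag{9}$$
$$w(x)-\eta m(x)\le1-\big(1+\sqrt{\lambda x}\big)^{-2}. \tag{10}$$

Inequality (9) is clear for $x\ge c$, where $w(x/c)=1$. For $x\le c$, we have $m(x)\ge c^{-3/2}\sqrt x$. Since $c(\sqrt c-1)\le2\cdot\frac\eta2=\eta$, it follows that
$$w(x)-\eta m(x)\le(1-\eta c^{-3/2})\sqrt x\le\sqrt{x/c}=w(x/c).$$

For (10), if $x\le1/4$, then $1-w(x)=1-\sqrt x\ge(1+2\sqrt x)^{-1}\ge(1+\sqrt{\lambda x})^{-2}$. If $x\ge1/4$, then $w(x)\le1$ and $\eta m(x)\ge\eta/(8x)=1/(\lambda x)\ge(1+\sqrt{\lambda x})^{-2}$.

**Iteration.** Let $b_n=(4C)^{-2}c^{n-1}$. We show by induction on $n\ge1$ that
$$W_n(f)\le E_{b_n}(f)\qquad\text{for all } f\in L^2(\mathbb R,\mathbb R). \tag{11}$$
By (7), $F(y)\le C\sqrt{|y|}$ for all $y$. Together with (1), this gives
$$\sum_{j\le0}F(2^j\omega)\le\min\big(4C\sqrt{|\omega|},\,1\big)=w(\omega/b_1),$$
so the case $n=1$ follows from (4).

If (11) holds for $n$, we apply it to each $|f\star\psi_j|$. The terms with $j>0$ in (8) are nonnegative, so
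$$W_{n+1}(f)=\sum_{j\le0}W_n(|f\star\psi_j|)\le\int_{\mathbb R}|\hat f(\omega)|^2\,(w-\eta m)(\omega/b_n)\,d\omega. \tag{12}$$
By (9), the right-hand side is at most $E_{b_{n+1}}(f)$. Hence (11) and (12) hold for all $n\ge1$.

Finally, bound (12) with (10) instead of (9). With $a_0=b_1/(\lambda c^2)$, we have $b_n/\lambda=c^{n+1}a_0$, and therefore
$$W_{n+1}(f)\le\int_{\mathbb R}|\hat f(\omega)|^2\left(1-\Big(1+\sqrt{\tfrac{|\omega|}{c^{n+1}a_0}}\Big)^{-2}\right)d\omega\qquad(n\ge1).$$
In view of (5), this proves (3). $\square$

## Appendix A. Proof of Lemma IV.1

*Proof.* Let $\kappa$ be the inverse Fourier transform of $1-w$. It is continuous, and $\kappa(0)=2/3$. For $u=2\pi|t|>0$, an integration by parts gives
$$\kappa(t)=2\int_0^1(1-\sqrt x)\cos(ux)\,dx=u^{-3/2}\int_0^u\frac{\sin z}{\sqrt z}\,dz.$$
The arches of $\sin z/\sqrt z$ alternate in sign, the first is positive, and their areas decrease strictly to 0. So the last integral is positive for every $u>0$ and has a finite positive limit. Thus $(1+|t|)^{3/2}\kappa(t)$ is bounded, and its infimum $\kappa_0$ is positive. In particular $\kappa\in L^1(\mathbb R)$ and $\hat\kappa=1-w$.

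Now let
$$K(t)=e^{-\pi\delta^2t^2}-e^{-\pi t^2},$$
so that $K\ge0$ and $\hat K=-D_\delta$. Choose $\gamma>0$ such that $\gamma K(t)\le\kappa_0(1+|t|)^{-3/2}$ for all $t$. For $r>0$, we have $r\,m(r)=\min(r,1)^{3/2}$, hence
$$0\le\gamma\,m(r)\,rK(rt)\le\kappa_0\left(\frac{\min(r,1)}{1+r|t|}\right)^{3/2}\le\frac{\kappa_0}{(1+|t|)^{3/2}}\le\kappa(t).$$
Take $r=s/a$, replace $t$ by $at$, and multiply by $a$. This shows that
$$h(t)=a\kappa(at)-\gamma\,m(s/a)\,sK(st)$$
satisfies $0\le h(t)\le a\kappa(at)$. Its Fourier transform is the real function
$$\hat h(\omega)=1-w(\omega/a)+\gamma\,m(s/a)\,D_\delta(\omega/s).$$
By Plancherel's formula and the triangle inequality,
$$\begin{aligned}\int_{\mathbb R}|\hat g(\omega)|^2\,\hat h(\omega)\,d\omega&=\iint h(t-t')\,g(t')\,\overline{g(t)}\,dt'dt\\&\le\iint a\kappa\big(a(t-t')\big)\,|g(t')|\,|g(t)|\,dt'dt\\&=\|g\|_2^2-E_a(|g|).\end{aligned} \tag{13}$$
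Substituting the expression of $\hat h$ and cancelling $\|g\|_2^2$ gives the lemma. $\square$

## Appendix B. Proof of Lemma IV.2

*Proof.* For $x,y>0$, the product $m(x)m(y)$ is at most $\sqrt{xy}$ and at most $1/(xy)$. So $m(x)m(y)\le m(xy)$, which implies
$$m(x)\,m(1/y)\le m(x/y)\le m(x)/m(y).$$
By evenness we may assume $\omega>0$. Put $x=\omega/a$ and $y_j=2^j\omega$, so that $2^{-j}/a=x/y_j$. Use the lower bound on $m(x/y_j)$ for the first Gaussian in $D_\delta$, and the upper bound for the second. The sum in the lemma is then at least $m(x)\big(A(\omega)-B_\delta(\omega)\big)$, where
$$A(\omega)=\sum_{j\in\mathbb Z}F(y_j)\,m(1/y_j)\,e^{-\pi y_j^2},\qquad B_\delta(\omega)=\frac1\delta\sum_{j\in\mathbb Z}\frac{F(y_j)}{m(y_j)}\,e^{-\pi y_j^2/\delta^2}.$$

The function $A$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. It is positive by (6), and therefore has a positive minimum $2\mu$ on $[1,2]$. Since $A(2\omega)=A(\omega)$, we have $A\ge2\mu$ on $(0,+\infty)$.

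By (7), $F(y)/m(y)\le Cy^{1+2\epsilon}$, both for $0<y\le1$ and for $y\ge1$. Hence
$$B_\delta(\omega)\le C\delta^{2\epsilon}\,\sup_{z>0}\,\sum_{j\in\mathbb Z}(2^jz)^{1+2\epsilon}e^{-\pi(2^jz)^2}.$$
The supremum is finite: it can be taken over $z\in[1,2]$, where the sum is at most $\sum_j2^{(j+1)(1+2\epsilon)}e^{-\pi4^j}$. For $\delta$ small enough, we thus have $B_\delta\le\mu$, and so $A-B_\delta\ge\mu$, on all of $(0,+\infty)$. $\square$
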